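# A Reweighting Algorithm for Piecewise Quadratic Programming with O(n log k) Subproblems of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linearly constrained program in $n$ variables whose objective is separable, convex and piecewise quadratic, with $k_j$ pieces in the $j$-th variable. We solve it exactly by computing exact primal-dual solutions of $O(\sum_j\log 2k_j)$ ordinary separable quadratic programs, each with at most $5n$ variables. The method is deterministic, and the bound is independent of the numerical data. No nondegeneracy, strict convexity or boundedness is assumed. For piecewise linear objectives the subproblems are linear programs. The count is unchanged when a polyhedral convex term is added to the objective. In that setting, if all $k_j\ge 24$, it is optimal up to a constant factor among deterministic methods that see the added term only through subproblems with five pieces per variable.

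**Key words:** Monotropic Programming, Multiplicative Weights, Oracle Complexity, Piecewise Quadratic Programming, Separable Programming.

## 1. Introduction

Rockafellar and Sun [15] gave a simplex-active-set algorithm for the problem

$$\text{(PQP)}\qquad \text{minimize }\sum_{j=1}^n f_j(x_j)\quad\text{subject to } Ax=b,$$

where $A\in R^{m\times n}$. Each $f_j$ is convex and continuous on a nonempty closed interval, equals $+\infty$ elsewhere, and consists of $k_j\ge1$ quadratic or linear pieces. They proved that their algorithm terminates. The proof counts the ways of fixing variables at breakpoints, so it bounds the number of major iterations by a quantity of order $\prod_j(k_j+2)$. Their experiments suggested much more, namely that (PQP) costs little more than a quadratic program of the same dimension. This paper proves a worst-case statement of that kind.

It costs nothing to treat the more general problem

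$$\text{(P)}\qquad \text{minimize } g(x)+\sum_{j=1}^n f_j(x_j),$$

where $g$ is the sum of a convex quadratic function and a proper polyhedral convex function. (PQP) is the case where $g$ is the indicator of $\{x\mid Ax=b\}$. A *$p$-piece subproblem* is a problem (P) with the same $g$, in which each $f_j$ is replaced by a function of the same kind with at most $p$ pieces. To *solve* a problem means to report that it is infeasible or unbounded, or to return an exact optimal solution with multipliers. Put

$$L=\sum_{j=1}^n\ln(4k_j),\qquad K=\sum_{j=1}^nk_j .$$

**Theorem (1.1).** A deterministic algorithm solves (P) by solving $O(L)$ five-piece subproblems, with $O(K\log 2K)$ further arithmetic operations and comparisons per subproblem. The constants are absolute. If the $f_j$ are piecewise linear, so are the functions that replace them.

For (PQP), a five-piece subproblem is a separable convex quadratic program with bounds on the variables and constraint matrix $[A\ A\ A\ A\ A]$.

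Several lines of earlier work are relevant. Introducing one variable per piece gives a single quadratic program with $K$ variables, to which the algorithms of Végh [16] for networks, or of Cui, Li and Miao [4] for integer matrices, can be applied. Louveaux's method [11] treats one cell at a time and is finite. Successive polyhedral approximations were used by Meyer [12] and by Bertsekas and Yu [1]. The bounds of Hochbaum and Shanthikumar [7], Chubanov [2] and Dong et al. [5] depend on a prescribed accuracy and on the magnitude of the data.

The closest result we know is Clarkson's reweighting algorithm [3]. Applied to the epigraph form of a piecewise linear problem, it solves an expected $O(n\log K)$ linear programs with $O(n^2)$ constraints each. Theorem (1.1) achieves at least this count deterministically, with subproblems of linear instead of quadratic size.

The idea of reweighting the pieces is Clarkson's. Our update rule and potential are those of the multiplicative weights and exponentiated gradient methods [8][10]. Cutting through a centroid goes back to Levin [9] and is applied block by block in [5]. The new element is a five-piece model, built from the weights, for which *every* possible answer to the subproblem improves the weights by a fixed amount.

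Section 2 describes the reweighting scheme, and Section 3 constructs its subproblems and updates. Section 4 gives the lower bound. Section 5 counts arithmetic operations.

## 2. Framework of a Reweighting Algorithm

The *characteristic curve* $\Gamma_j$ is the graph of $\partial f_j$ [14]. It is a nondecreasing polygonal curve in the plane, with one edge for each piece and possibly a vertical edge at each breakpoint. Its first and last edges are rays. (If it is a single line, we split it at a point.) It has at most $2k_j$ vertices. Conversely, such a curve determines a convex piecewise quadratic function up to an additive constant.

A *Kuhn-Tucker pair* of (P) is a pair $(x,v)$ such that

$$(x_j,v_j)\in\Gamma_j\ \text{ for all } j,\qquad -v\in\partial g(x).$$

Its first member is optimal. Problem (P) can be rewritten as a convex quadratic program. Hence, by the Frank-Wolfe theorem [6] and the Kuhn-Tucker conditions, it has such a pair whenever it is feasible and bounded below. The same holds for subproblems.

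A *flag* of $\Gamma_j$ is an edge together with one of its vertices. There are at most $4k_j$ flags. The algorithm keeps a positive probability distribution $\pi_j$ on them. The weight of an edge is the total weight of its flags. We write $\langle\pi_j,u\rangle$ for the mean of a function $u$ of the flags.

For the analysis only, fix a Kuhn-Tucker pair $(x^*,v^*)$ of (P). For each $j$ fix an edge containing $z_j^*=(x_j^*,v_j^*)$ and call it the *true edge*. If it is bounded, let $\rho_j$ be the distribution on its two flags whose vertices average to $z_j^*$. If it is a ray, let $\rho_j$ be the unit mass on its only flag.

**Definition (2.1).** Let $c=2^{-13}$. Functions $u_j$ on the flags of $\Gamma_j$ $(j=1,\dots,n)$ are *informative scores* if

$$|u_j|\le1,\qquad \sum_j\langle\pi_j,|u_j|\rangle\le1,\qquad \sum_j\langle\rho_j,u_j\rangle\ge\sum_j\langle\pi_j,u_j\rangle+c .$$

**Algorithm (2.2).** Let $N=4n/c$.

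*Step 0.* Stop if (P) is infeasible or unbounded. Otherwise make each $\pi_j$ uniform.

*Step 1.* Build a subproblem from the $\pi_j$ and solve it. If it yields a Kuhn-Tucker pair of (P), stop.

*Step 2.* Derive informative scores from the answer. Multiply the weight of each flag by $(1+c/(4N))^a$, where $a$ is $N$ times its score, rounded toward zero to an integer. Normalize each $\pi_j$ and return to Step 1.

**Proposition (2.3).** Step 2 is executed at most $2^{31}L$ times.

*Proof.* The potential $\Psi=\sum_j\langle\rho_j,\ln\pi_j\rangle$ is at least $-L$ initially and is never positive. Let $u'=a/N$. Then $|u'|\le|u|$ and $|u-u'|\le1/N$, so

$$\sum_j\langle\rho_j-\pi_j,u_j'\rangle\ge c-2n/N=c/2 .$$

The weights are multiplied by $e^{\eta u'}$, where $\eta=N\ln(1+c/(4N))\in[c/8,c/4]$. Since $e^r\le1+r+r^2$ for $|r|\le 1$,

$$\ln\langle\pi_j,e^{\eta u_j'}\rangle\le\eta\langle\pi_j,u_j'\rangle+\eta^2\langle\pi_j,|u_j'|\rangle .$$

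Thus $\Psi$ increases by at least $\eta c/2-\eta^2\ge c^2/32=2^{-31}$. (Q.E.D.)

It remains to produce informative scores without knowing the $\rho_j$.

## 3. Implementation

For points $z=(z^x,z^v)$ and $q=(q^x,q^v)$ of the plane, put

$$w(z)=z^xz^v,\qquad [z,q]=z^xq^v+q^xz^v .$$

Then $[z,z]=2w(z)$ and $w(z-q)=w(z)-[z,q]+w(q)$. Points are ordered coordinatewise. If $z$ and $q$ are comparable, for example if they lie on one nondecreasing curve, then $w(z-q)\ge0$. On the nonnegative quadrant, $w$ and $[\cdot,\cdot]$ are nondecreasing and $w$ is superadditive.

### 3.1 Initialization

**Proposition (3.1.1).** Step 0 requires one three-piece subproblem.

*Proof.* Keep the two rays of $\Gamma_j$, and join its first vertex to its last by a vertical segment followed by a horizontal one. The resulting function has at most three pieces and the same domain as $f_j$. Its difference from $f_j$ is continuous there, and is constant beyond the first and beyond the last vertex. The difference is therefore bounded. So the subproblem is infeasible, or unbounded, exactly when (P) is. (Q.E.D.)

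From now on (P) has a Kuhn-Tucker pair.

### 3.2 Construction of the Subproblem

On each $\Gamma_j$ choose a *central edge* such that the edges before it weigh at most $1/2$ in total, and likewise the edges after it. These two parts of the curve are its lower and upper *arms*. One arm is absent if the central edge is a ray.

Each arm is described in *local coordinates*. The origin is its junction with the central edge, and on a lower arm both coordinates change sign. Every arm then becomes a nondecreasing curve that starts at $0$ and lies in the nonnegative quadrant. The quantities below belong to one arm, and $\sum_{\rm arms}$ runs over the arms of all $n$ curves.

**Definition (3.2.1).** Given a scale $\mu\ge0$, let $Q$ be the last vertex of the arm with $w(Q)\le\mu$. The origin counts as a vertex.

- The edges before $Q$ are *inner*. An inner edge $e$ has weight $\pi_e$. Its *barycenter* $p_e$ is the average of its two vertices, weighted by its flags.
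- The edge leaving $Q$ is the *crossing edge*, and its weight is $\kappa$. If it is bounded, its other vertex is called $S$. Then $w(S)>\mu$.
- The remaining edges are *outer*, and their total weight is $t$.

The *load* of the arm is

$$\Lambda=\sum_{e\ \rm inner}\pi_e\,w(p_e)+\kappa\,w(Q)+t\mu .$$

By the choice of the central edge, $\sum_e\pi_e+\kappa+t\le1/2$.

**Proposition (3.2.2).** Let $\gamma=1/32$. There is a $\mu\ge0$ with

$$\sum_{\rm arms}\Lambda=\gamma\mu,\qquad \sum_{\rm arms}t\le\gamma .\tag{1}$$

*Proof.* For $\mu>0$ put $\lambda(\mu)=\mu^{-1}\sum_{\rm arms}\Lambda$. Then $\sum_{\rm arms} t\le\lambda(\mu)$. The function $\lambda$ is right continuous and tends to $0$ as $\mu\to\infty$.

A jump can occur only when $\mu$ reaches $w(V)$ for some vertex $V$. Each arm has at most one such vertex, since $w$ increases strictly along an arm once it is positive. The edge ending at $V$ then turns from crossing to inner, which cannot decrease its contribution. The next edge turns from outer to crossing, and its contribution changes continuously. Hence all jumps are upward.

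Suppose $\lambda(\mu)\ge\gamma$ for some $\mu>0$, and take the supremum of these $\mu$. There $\lambda\ge\gamma$ because the jumps are upward, and $\lambda\le\gamma$ by right continuity. This gives (1).

Otherwise take $\mu=0$. All loads are then zero. The outer edges are the same as for small positive $\mu$, so $\sum_{\rm arms} t<\gamma$. (Q.E.D.)

Fix such a $\mu$, and on each arm put

$$\theta=\frac{t\mu}{2w(S)}\le\frac t2,\qquad T=Q+\theta(S-Q).$$

If the crossing edge is a ray, then $t=0$. In that case we put $\theta=0$ and $T=Q$, and omit every term involving $S$.

Let $\nu$ be the measure that places

$$\tfrac14\text{ at }0,\qquad \pi_e\text{ at each }p_e,\qquad \tfrac\kappa4\text{ at }Q,\qquad \tfrac\theta4\text{ at }S .$$

Let $s$ be its total mass, $R$ its centroid, and $W=\int w\,d\nu$. Since $\theta w(S)/4=t\mu/8$,

$$\tfrac14\le s\le\tfrac34,\qquad s+\kappa\le\tfrac78,\qquad \Lambda/8\le W\le\Lambda .\tag{2}$$

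The point $S$ carries the fraction $\theta/(4s)\le\theta$ of the mass, and all other mass lies at points $\le Q$. Hence $0\le R\le T$.

**Algorithm (3.2.3)** (Step 1 of Algorithm (2.2)).

*Step 1.* Choose the central edges and a scale satisfying (1).

*Step 2.* Replace each arm by the *model arm* that runs, in local coordinates,

$$0\ \to\ (0,R^v)\ \to\ (T^x,R^v)\ \to\ T\ \to\ S,$$

and then vertically to infinity. If the crossing edge is a ray, the model arm follows that ray from $T$ on.

*Step 3.* Let $\hat\Gamma_j$ consist of the central edge and the model arms. Solve the subproblem whose characteristic curves are the $\hat\Gamma_j$.

A model arm has at most two nonvertical edges, so this is a five-piece subproblem. Every edge of $\hat\Gamma_j$ is horizontal, vertical, or part of an edge of $\Gamma_j$. Piecewise linear data therefore give piecewise linear subproblems.

The subproblem is bounded below. Indeed, each end of $\hat\Gamma_j$ is a vertical ray or a ray of $\Gamma_j$, so $v_j^*$ is a subgradient of the model function $\hat f_j$ at some point. Thus each $\hat f_j(x_j)-v_j^*x_j$ is bounded below, and so is $g(x)+v^*\cdot x$. Consequently the subproblem is either infeasible or has a Kuhn-Tucker pair.

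For a point $z$ of a model arm define

$$h(z)=\begin{cases}\mu\,w(z-S)/w(S)&\text{if $S$ exists and } z\le S,\\ 0&\text{otherwise.}\end{cases}$$

Note that $0\le h(z)\le\mu$.

**Proposition (3.2.4).** Every point $z$ of a model arm satisfies:

(a) $s[z,R]\le s\,w(z)+\frac23W$;

(b) $[z,q]\le\max\{2w(z),3\mu\}$ whenever $0\le q\le Q$;

(c) $w(z-q)\ge-t\,h(z)$ for every $q$ on the crossing edge.

*Proof.* The model arm passes through $R$ and $T$, so $z$ is comparable with both.

(a) Let $\nu'$ be $\nu$ with the mass $1/4$ at the origin removed. It is supported on the original arm, which is nondecreasing. As in Chebyshev's sum inequality,

$$0\le\tfrac12\iint w(p-p')\,d\nu'(p)\,d\nu'(p')=(s-\tfrac14)W-s^2w(R).$$

Since $s\le3/4$, we get $s\,w(R)\le\frac23W$. Also $w(z-R)\ge0$, that is, $[z,R]\le w(z)+w(R)$. Together these give (a).

(b) If $z\ge T$, then $z\ge q$ and $[z,q]\le2w(z)$. If $z\le T$, then

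$$[z,q]\le[T,Q]\le2w(Q)+2\theta w(S)\le 2\mu+t\mu\le3\mu .$$

(c) If $z\ge T$, or if the crossing edge is a ray, then $z$ is comparable with $q$ and there is nothing to prove. So let $S$ exist, let $z\le T$, and suppose $w(z-q)<0$. Assume $z^x<q^x$ and $z^v>q^v$; the other case follows by exchanging the coordinates. Then $q^x-z^x\le S^x-z^x$. Since $S^v-z^v\ge(1-\theta)(S^v-Q^v)$, we also have

$$z^v-q^v\le T^v-Q^v=\theta(S^v-Q^v)\le2\theta(S^v-z^v).$$

Hence $w(z-q)\ge-2\theta\,w(z-S)=-t\,h(z)$. (Q.E.D.)

### 3.3 Algorithm for Finding Informative Scores

Suppose the subproblem returns a Kuhn-Tucker pair $(x,v)$, and write $z_j=(x_j,v_j)$. On an arm of the $j$-th curve, the *component* $z$ of the answer is $z_j$ in local coordinates if $z_j$ lies on the model arm, and is $0$ otherwise. The component $z^*$ of $z_j^*$ is defined in the same way from the original arm.

**Proposition (3.3.1).** $\sum_{\rm arms}w(z-z^*)\le0$.

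*Proof.* By monotonicity of $\partial g$,

$$\sum_jw(z_j-z_j^*)=(x-x^*)\cdot(v-v^*)\le0 .$$

It suffices to show that $w(z_j-z_j^*)$ is at least the sum of the terms belonging to the arms of the $j$-th curve. If $z_j$ and $z_j^*$ lie on a model arm and the corresponding original arm, equality holds.

Otherwise the two points are comparable. The larger minus the smaller is a sum of three nonnegative vectors: a displacement along the central edge and, for each arm, the vector $\pm(z-z^*)$. (An absent arm contributes $0$.) Superadditivity of $w$ gives the claim. (Q.E.D.)

Put $E=\sum_{\rm arms}w(z)$. If $E=\mu=0$, the algorithm stops in Step 1. To see this, note that $\mu=0$ gives $T=Q$ and $w(Q)=0$. The original and the model arm then both run along a coordinate axis from $0$ to $Q$, and they share the crossing edge. Beyond $S$ we have $w>0$. So $E=0$ forces $z_j\in\Gamma_j$ for all $j$.

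The following three cases therefore cover every execution of Step 2.

**Algorithm (3.3.2)** (scores for Step 2 of Algorithm (2.2)).

*Case I: the subproblem is infeasible.* Give score $1$ to the flags of outer edges and $0$ to all others.

*Case II: $E>\mu$.* Give each flag the score $d/(3E)$. Here $d=0$ on central edges, and on an arm with component $z$,

$$d=\begin{cases}[z,q]&\text{for a flag $(e,q)$ with $e$ inner},\\ w(z)+t\mu&\text{on the crossing edge},\\ E&\text{on outer edges}.\end{cases}$$

*Case III: $E\le\mu$ and $\mu>0$.* For each arm, with component $z$, define a function on all flags of its curve by

$$y=\begin{cases}w(z)&\text{on edges not belonging to this arm},\\ w(z)-[z,q]+[p_e,q]-w(p_e)&\text{for a flag $(e,q)$ with $e$ inner},\\ \frac14\big(w(Q)-[z,Q]\big)-t\,h(z)&\text{on the crossing edge},\\ h(z)&\text{on outer edges}.\end{cases}$$

Let $u_j$ be $-1/(8\mu)$ times the sum of the functions $y$ of the arms of $\Gamma_j$.

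**Justification of the algorithm**

We verify Definition (2.1) in each case. When a single arm is discussed, $\pi$ and $\rho$ are the distributions on its curve.

*Case I.* Since $g(x^*)<\infty$, some $x_j^*$ lies outside the domain of $\hat f_j$. Then $z_j^*$ lies strictly beyond $S$ on some arm, and the true edge is outer. Hence $\sum_j\langle\rho_j,u_j\rangle\ge1$. On the other hand, $\sum_j\langle\pi_j,u_j\rangle\le\gamma$ by (1). The scores lie in $[0,1]$, so they are informative.

*Case II.* Proposition (3.2.4)(b) shows that $0\le d\le3E$. We claim that

$$\sum_j\langle\rho_j,d\rangle\ge E.\tag{3}$$

This is immediate if some true edge is outer. Otherwise, the flags of each arm contribute at least $w(z)-w(z-z^*)$ to the left side:

- If the true edge is not on the arm, then $z^*=0$ and both quantities vanish.
- If it is inner, the contribution is $[z,z^*]$ by linearity, while $w(z)-w(z-z^*)=[z,z^*]-w(z^*)$.
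- If it is the crossing edge, use Proposition (3.2.4)(c) and $h\le\mu$.

Summing over the arms and applying Proposition (3.3.1) gives (3).

Next, $\sum_e\pi_e[z,p_e]\le s[z,R]$. By Proposition (3.2.4)(a) and (2), the contribution of an arm to $\sum_j\langle\pi_j,d\rangle$ is therefore at most

$$(s+\kappa)w(z)+\tfrac23W+\kappa t\mu+tE\ \le\ \tfrac78w(z)+2\Lambda+tE .$$

By (1) and $\mu<E$, the total is at most $(\frac78+3\gamma)E=\frac{31}{32}E$. After division by $3E$, the scores lie in $[0,1]$, their $\pi$-means sum to at most $1/3$, and their $\rho$-means exceed this sum by at least $1/96>c$.

*Case III.* On every arm $w(z)\le\mu$. When $S$ exists, $z$ is comparable with $S$ and $w(S)>\mu$, so $z\le S$.

We first show that on every arm

$$\langle\rho,y\rangle\le w(z-z^*).\tag{4}$$

- If the true edge is not on the arm, both sides equal $w(z)$.
- Let the true edge $e$ be inner. Then $y$ is affine in $q$, so $\langle\rho,y\rangle$ is its value at $q=z^*$. That value is $w(z-z^*)-w(z^*-p_e)$, and $w(z^*-p_e)\ge0$ because both points lie on $e$.
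- Let the true edge be the crossing edge. If $z\le Q$, then $w(z-z^*)\ge w(z-Q)\ge\frac14w(z-Q)\ge y$. If not, some coordinate of $z$ exceeds that of $Q$, so $[z,Q]\ge w(Q)$. Then $y\le-t\,h(z)$, and Proposition (3.2.4)(c) applies.
- If the true edge is outer, then $z\le S\le z^*$ and $w(z-z^*)\ge w(z-S)\ge h(z)$.

By (4) and Proposition (3.3.1), $\sum_j\langle\rho_j,u_j\rangle\ge0$.

We next bound the $\pi$-mean. The edges off the arm weigh at least $1/2$. The mean of $y$ over an inner edge $e$ is $w(z-p_e)$. Thus

$$\langle\pi,y\rangle\ge\tfrac12w(z)+\sum_e\pi_e\,w(z-p_e)+\tfrac\kappa4\big(w(z-Q)-w(z)\big)+(1-\kappa)\,t\,h(z).$$

Here $\frac12-\frac\kappa4\ge\frac14$, and $(1-\kappa)t\,h(z)\ge\frac12t\,h(z)=\theta\,w(z-S)\ge0$. Using Proposition (3.2.4)(a) and (2), we obtain

$$\langle\pi,y\rangle\ge\int w(z-p)\,d\nu(p)=s\,w(z)-s[z,R]+W\ge\frac W3\ge\frac\Lambda{24}.\tag{5}$$

By (1), it follows that $\sum_j\langle\pi_j,u_j\rangle\le-\gamma/192\le-c$.

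It remains to check the two size conditions. On an inner edge, $[p_e,q]\le2\mu$ and $w(p_e)\le\mu$. With Proposition (3.2.4)(b) this gives $|y|\le4\mu$ on all flags. A curve has at most two arms, so $|u_j|\le1$.

The mean of $[p_e,q]$ over an inner edge is $2w(p_e)$. Therefore the positive part $y_+$ satisfies $\langle\pi,y_+\rangle\le w(z)+2\Lambda$. Since $\langle\pi,y\rangle\ge0$ by (5),

$$\sum_{\rm arms}\langle\pi,|y|\rangle\le2\sum_{\rm arms}\langle\pi,y_+\rangle\le2(E+2\gamma\mu)\le3\mu .$$

Hence $\sum_j\langle\pi_j,|u_j|\rangle\le3/8$. (Q.E.D.)

By Propositions (2.3) and (3.1.1), the algorithm solves at most $2+2^{31}L$ subproblems. This proves Theorem (1.1), apart from the operation count given in Section 5.1. The argument holds for whichever Kuhn-Tucker pair the solver returns, so degeneracy needs no separate treatment.

## 4. A Matching Lower Bound

Consider deterministic methods for (P) that know the $f_j$, may compute without limit, and learn about $g$ only from the answers to $p$-piece subproblems. Algorithm (2.2) is such a method with $p=5$. We use a resisting oracle in the manner of Nemirovski and Yudin [13].

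**Proposition (4.1).** Let $k_j\ge2$ for all $j$, let $r=4p+3$, and put

$$D=\sum_jd_j,\qquad d_j=\lfloor\log_r(k_j-1)\rfloor .$$

There are functions $f_j$ with at most $k_j$ pieces that have the following property. Any such method that is correct for all polyhedral convex $g$ solves at least $D$ subproblems, for some such $g$ and some valid choice of answers.

For fixed $p$, we have $D=\Omega(L)$ whenever all $k_j\ge4p+4$. For $p=5$ this condition reads $k_j\ge24$.

*Proof.* Assign to each stage $i=1,\dots,D$ a coordinate $j(i)$, using coordinate $j$ exactly $d_j$ times. For each word $\sigma$ of length at most $D$ over $\{1,\dots,r\}$ we construct three objects:

- a smooth function $g_\sigma$ with uniformly positive definite Hessian;
- a pair $(x_\sigma,v_\sigma)$ with $v_\sigma=-\nabla g_\sigma(x_\sigma)$;
- a closed ball $U_\sigma$ of positive radius centered at $x_\sigma$.

For the empty word take $\frac12\|x\|^2$, the pair $(0,0)$ and the unit ball.

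Suppose the words of length $i-1$ have been treated, and let $j=j(i)$. For $a\in\{1,\dots,r\}$, obtain $(x_{\sigma a},v_{\sigma a})$ from $(x_\sigma,v_\sigma)$ by adding $\varepsilon_i(a,a^2)$ to the $j$-th pair of coordinates. Choose a smooth function $\chi_\sigma$ that is supported in $U_\sigma$ and equals $1$ near $x_\sigma$. Put

$$g_{\sigma a}(x)=g_\sigma(x)-\chi_\sigma(x)\,\big(v_{\sigma a}+\nabla g_\sigma(x_{\sigma a})\big)\cdot(x-x_\sigma).$$

As $\varepsilon_i\to0$, the added term tends to zero uniformly together with its first two derivatives. For sufficiently small $\varepsilon_i>0$, the Hessians therefore stay uniformly positive definite, each $x_{\sigma a}$ is interior to $U_\sigma$, and $v_{\sigma a}=-\nabla g_{\sigma a}(x_{\sigma a})$. For $i>1$ we also require $\varepsilon_i\le\varepsilon_{i-1}/(2r^2)$.

No three points $(a,a^2)$ are collinear. We can thus choose the balls $U_{\sigma a}\subset U_\sigma$ so small that no line meets three of the $r$ planar sets

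$$Z_{\sigma a}=\{(x_j,-\partial_jg_{\sigma a}(x))\mid x\in U_{\sigma a}\},\qquad a=1,\dots,r .$$

As $\tau$ ranges over the words of length $D$, the $j$-th coordinate pair of $(x_\tau,v_\tau)$ takes $r^{d_j}$ values. By the decay of the $\varepsilon_i$, these form a chain that increases strictly in both coordinates. Let $\Gamma_j$ be the polygon through them, completed by two rays of slope $1$. Then $f_j$ is strictly convex and has $r^{d_j}+1\le k_j$ pieces. Moreover $(x_\tau,v_\tau)$ is a Kuhn-Tucker pair for $g=g_\tau$.

The oracle keeps a word $\sigma$, initially empty. In the $i$-th subproblem, the curve of coordinate $j(i)$ has at most $2p+1$ edges. It therefore meets at most $4p+2$ of the sets $Z_{\sigma a}$. The oracle chooses an $a$ whose set is missed and replaces $\sigma$ by $\sigma a$. It answers with the Kuhn-Tucker pair $(x,v)$ of the subproblem for $g_{\sigma a}$, which exists by strong convexity. Then $x\notin U_{\sigma a}$. Outside $U_{\sigma a}$, the function $g_{\sigma a}$ agrees with $g_\tau$ for every extension $\tau$ of $\sigma a$. So the answer is valid for all these $g_\tau$.

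If the method stops after fewer than $D$ subproblems, two distinct words $\tau,\tau'$ of length $D$ are consistent with all answers. Replace $g_\tau$ by the maximum of its tangent planes at $x_\tau$ and at the points returned so far, and treat $g_{\tau'}$ likewise. These two functions are polyhedral, and all answers remain valid for both. The resulting problems have the unique solutions $x_\tau\ne x_{\tau'}$. The method therefore fails on one of them. (Q.E.D.)

The proposition concerns (P) with an unknown polyhedral term. It makes no claim about methods for (PQP) that work directly with the entries of $A$.

## 5. Computational Cost

### 5.1 Work Between Subproblems

There are $O(K)$ flags. The central edges and barycenters are found in $O(K)$ operations. Between consecutive values $w(V)$, the function $\lambda$ of Proposition (3.2.2) has the form $\alpha+\beta/\mu$, and each vertex changes $\alpha$ and $\beta$ by $O(1)$ terms. Sorting these values therefore yields $\mu$ in $O(K\log2K)$ operations.

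The model curves, the stopping test and the scores take $O(K)$ operations. Rounding a score by bisection, and forming its multiplier by repeated squaring, take $O(\log N)=O(\log 2n)$ operations per flag. This completes the proof of Theorem (1.1).

Only rational operations are used. Before normalization, each weight is a power of $1+c/(4N)$ with an integer exponent of absolute value $O(nL)$. The model curves are computed afresh from these weights and the original data, and earlier answers enter only through the exponents. Hence for rational input all subproblems have polynomial encoding length.

### 5.2 Special Constraint Matrices

Végh [16] solves separable convex quadratic flow problems with $n$ arcs in $O(n^4\log n)$ operations. Feasibility, unboundedness and multipliers are handled within this bound by maximum flow and shortest path computations. Repeating columns only creates parallel arcs. A network problem with $n$ arcs and at most $k\ge2$ pieces per arc is therefore solved in

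$$O\big(n^5\log n\,\log k+n^2k\log k\,\log(nk)\big)$$

operations. Applying the same algorithm with one arc per piece gives $O(n^4k^4\log(nk))$, which is larger once $k^4$ is large compared with $n\log k$.

Cui, Li and Miao [4, Theorem 1.1] solve separable convex quadratic programs with an integer matrix $A$ and rational data in ${\rm poly}(m,n,\langle A\rangle)$ operations, where $\langle A\rangle$ is the encoding length of $A$. With their solver, such a (PQP) takes

$$L\cdot{\rm poly}(m,n,\langle A\rangle)+O(LK\log2K)$$

operations. The number of pieces no longer enters the solver's polynomial.

### 5.3 Conclusions

The finite convergence proved in [15] has been strengthened, for a different algorithm, to a bound of $O(n\log k)$ quadratic programs with at most $5n$ variables each. In the model of Section 4, and for $k\ge24$, this count is optimal up to a constant factor.

The constant in our proof is very large, and no experiments have been made, so we claim no practical advantage over [15]. We do not know whether the same count can be reached with one piece per variable, that is, with quadratic programs in exactly the original $n$ variables.

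## References

[1]. D. P. Bertsekas and H. Yu, "A unifying polyhedral approximation framework for convex optimization," *SIAM Journal on Optimization* 21 (2011), 333-360.

[2]. S. Chubanov, "A polynomial-time descent method for separable convex optimization problems with linear constraints," *SIAM Journal on Optimization* 26 (2016).

[3]. K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM* 42 (1995), 488-499.

[4]. B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465 (2026).

[5]. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811 (2022).

[6]. M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly* 3 (1956), 95-110.

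[7]. D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM* 37 (1990), 843-862.

[8]. J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation* 132 (1997), 1-63.

[9]. A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Mathematics Doklady* 6 (1965), 286-290.

[10]. N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation* 108 (1994), 212-261.

[11]. F. V. Louveaux, "Piecewise convex programs," *Mathematical Programming* 15 (1978), 53-62.

[12]. R. R. Meyer, "Two-segment separable programming," *Management Science* 25 (1979), 385-395.

[13]. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[14]. R. T. Rockafellar, *Network Flows and Monotropic Optimization*, Wiley (1984).

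[15]. R. T. Rockafellar and J. Sun, "A simplex-active-set algorithm for piecewise quadratic programming," sites.math.washington.edu/~rtr/papers/rtr122-SimplexActive.pdf.

[16]. L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM Journal on Computing* 45 (2016), 1729-1761.
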